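\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\firm}{\operatorname{firm}}

\title{\bf Accelerated Convergence of Iterative Thresholding\\ in Sparse and Low-Rank Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a function over $s$-sparse vectors, or over matrices of rank at most $s$. The function is strongly convex and smooth only on sparse points, with condition number $\kappa$, and may be non-convex elsewhere. The best known gradient methods match the optimal $s$-sparse value, up to relative error $\varepsilon$, with an $O(\kappa s)$-sparse point after $O(\kappa\log(1/\varepsilon))$ gradient evaluations. We give a deterministic thresholding method that needs $O(\sqrt{\kappa}\log(1/\varepsilon))$ evaluations and has output sparsity $\lceil C\kappa s\rceil$, for any fixed $C>1$. The rate is optimal, and so is the sparsity: for fixed $C<1$, every first-order method needs a number of queries that is exponential in $s$. For finite sums, a variance-reduced version attains the accelerated rate up to a factor $\sqrt{\log d}$ in dimension $d$, with the same sparsity. None of the upper bounds has a statistical error floor.
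\end{abstract}

\section{Introduction}

Sparsity and low rank are the two most common structural assumptions in high-dimensional learning. The direct way to impose them is to solve
\begin{equation}\label{eq:problem}
f^*=\min_{\|x\|_0\le s} f(x),
\end{equation}
where $\|x\|_0$ is the number of non-zero entries of a vector or the rank of a matrix. This problem is NP-hard even for least squares \cite{natarajan}. One therefore allows a larger sparsity $k$ and asks for a point $\hat x$ with
\begin{equation}\label{eq:goal}
\|\hat x\|_0\le k,\qquad f(\hat x)-f^*\le\varepsilon\,\big(f(0)-f^*\big).
\end{equation}
The standard hypothesis is that $f$ is $\mu$-strongly convex and $L$-smooth on sparse points. Guarantees are stated in terms of the restricted condition number $\kappa=L/\mu$.

Shalev-Shwartz, Srebro and Zhang \cite{ssz} show that greedy selection achieves $k=O(\kappa s\log(1/\varepsilon))$. Jain, Tewari and Kar \cite{jtk} show that iterative hard thresholding \cite{bd} achieves $k=O(\kappa^2s)$ with $O(\kappa\log(1/\varepsilon))$ gradients. Liu and Barber \cite{lb} optimize the thresholding operator. They find that a thresholded gradient iteration with step $1/L$ can be made to succeed when $k>(2\kappa-1)s$, and that no operator does better. Axiotis and Sviridenko reach $k=O(\kappa s)$ by adaptive regularization, first with repeated exact minimization \cite{as20} and then with gradient steps alone \cite{as22}. The iteration bounds of all these methods are at least linear in $\kappa$.

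Without a sparsity constraint, acceleration replaces $\kappa$ by $\sqrt\kappa$. Momentum has been added to thresholding methods at least since \cite{kc}, but to our knowledge it has remained open whether \eqref{eq:goal} can be reached at the accelerated rate. We show that it can. There are two obstacles.
\begin{enumerate}
\item An accelerated method averages all of its past steps, so its iterates fill in. The hypothesis says nothing about $f$ at dense points.
\item A solution $x^*$ of \eqref{eq:problem} is usually not a stationary point of $f$. The gap $f(x)-f^*$ can be negative and does not control $\|x-x^*\|$. Arguments based on this distance stall at an error that depends on $\nabla f(x^*)$.
\end{enumerate}

\begin{algorithm}[t]
\caption{Accelerated thresholding}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} number of rounds $J$, and the parameters of Section \ref{sec:param}.
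\STATE {\bfseries Initialization:} $x=w=z=0$.
\FOR{$r=1,\dots,J$}
\FOR{$2N$ steps}
\STATE $y=\alpha z+(p-\frac1N)\,w+(1-p)(1-\frac1N)\,x$;
\STATE let $g$ be $\nabla f(y)$, or the estimate \eqref{eq:estimator};
\STATE $z^+=\Pi_{t,\beta}\big((Bz+\mu y-g)/(B+\mu)\big)$;
\STATE $x\leftarrow y+\alpha(z^+-z)$ and $z\leftarrow z^+$; then, with probability $p$, $w\leftarrow x$.
\ENDFOR
\STATE $\bar x=\big((1-p)x+w\big)/(2-p)$ and $\bar v=\bar x-\nabla f(\bar x)/L$;
\STATE record: $\hat x_r=\Pi_{k,0}(\bar v)$;
\STATE prune: set both $x$ and $w$ to $\Pi_{\ell,\lambda/L}(\bar v)$.
\ENDFOR
\STATE {\bfseries Output:} the point $\hat x\in\{\hat x_1,\dots,\hat x_J\}$ with the smallest value of $f$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} deals with both. Its operator $\Pi_{t,\beta}$ keeps the $t$ largest entries or singular values and shrinks the smaller ones among them. To see how the method works, take $p=1$, so that $w=x$ and the inner loop is Nesterov's method with a thresholded $z$-sequence. Let $\Omega$ be the convex envelope of $\frac12\|x\|^2$ restricted to $s$-sparse points, and put $R=\Omega-\frac12\|\cdot\|^2$. For $\lambda$ slightly below $\mu$, we measure progress by
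\[
G(x)=\Big(f(x)-\frac\lambda2\|x\|^2\Big)+\lambda\Omega(x)=f(x)+\lambda R(x).
\]
The first term is still strongly convex on sparse points, the second is convex, and $G(x^*)=f^*$. The surplus $\lambda R$ pays for thresholding. We show that it pays for cutting $z$ to $O(\sqrt\kappa\,s)$ entries at every step. A round has $O(\sqrt\kappa)$ steps, so it creates only $O(\kappa s)$ entries. We also show that one hard thresholding step to $k$ entries costs at most $(Ls/k)R$. This is affordable whenever $k>\kappa s$.

The paper makes three contributions.
1.~We achieve \eqref{eq:goal} for every $k>\kappa s$, for vectors and matrices alike. When $k/(\kappa s)$ is bounded away from one, the cost is $O(\sqrt\kappa\log(1/\varepsilon))$ gradients.
2.~For an average of $n$ functions with mean restricted smoothness $\bar L$, the cost is $O\big((n+\sqrt{n(\bar L/\mu)\log d}\,)\log(1/\varepsilon)\big)$ component gradients, and the sparsity does not depend on $\bar L$.
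3.~We prove that $\kappa s$ is the threshold for efficient first-order methods, including its constant.

\medskip\noindent\textbf{Related work.}\,
The guarantee of Khanna and Kyrillidis \cite{kk} for hard thresholding with momentum restricts the size of $\kappa$. Zhou, Yuan and Feng \cite{zyf} report an improved dependence on $\kappa$ for a heavy-ball variant on quadratic objectives, up to an error depending on $\nabla f(x^*)$. Lin and Xiao \cite{lx} accelerate the $\ell_1$-regularized least squares problem, which has a different target value. Variance-reduced hard thresholding \cite{li,shen} uses $O((n+\bar\kappa)\log(1/\varepsilon))$ component gradients, where $\bar\kappa$ is a componentwise condition number. It needs $k$ of order $\bar\kappa^2s$, and it converges up to a statistical error. Axiotis and Sviridenko \cite{as20} conjecture that linear dependence of $k$ on $\kappa$ is needed by polynomial-time algorithms. Theorem \ref{thm:lower} is a black-box counterpart of that conjecture.

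Several of our ingredients are known. Qu and Xu \cite{qx} move a quadratic from the loss to the regularizer under restricted strong convexity, building on \cite{sdca}; see also \cite{lw}. The function $\sqrt{2\Omega}$ is the support norm of \cite{afs}, extended to matrices in \cite{mps}. The penalty $R$ appears in \cite{lo}, and randomized rounding of related relaxations in \cite{pwe}. The unbiased sparsification in Lemma \ref{lem:round} is of the kind used in \cite{wangni,atomo}. Lemma \ref{lem:threepoint}(b) is a relative concavity inequality in the sense of \cite{lb}, with an additional term in $R$ that our argument needs. The coupling of $x$, $w$ and $z$ follows Katyusha and its loopless form \cite{katyusha,loopless}.

\section{Problem setup}

The variable lies in $\R^d$, or in $\R^{d_1\times d_2}$ with $d=\max(d_1,d_2)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and in both cases we call $x$ \emph{$j$-sparse} if $\|x\|_0\le j$. Every point has an expansion
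\[
x=\sum_j\sigma_j(x)\,e_j,\qquad \sigma_1(x)\ge\sigma_2(x)\ge\dots\ge0,
\]
where the $e_j$ are signed coordinate vectors or the rank-one factors of a singular value decomposition. We set $\sigma_j=0$ beyond the dimension. We also use the norm
\[
\|x\|_{(j)}=\Big(\sum_{i\le j}\sigma_i(x)^2\Big)^{1/2}=\max\{\ip xu:\ \|u\|\le1,\ \|u\|_0\le j\}.
\]
Typical objectives are the following.
\begin{itemize}
\item Sparse linear regression: $f(x)=\frac1{2n}\|Y-Xx\|^2$.
\item Low-rank matrix regression: $f(x)=\frac1{2n}\sum_i(Y_i-\ip{X_i}x)^2$.
\item Regression with corrupted covariates \cite{lw12}: $f(x)=\frac12x^T\hat\Gamma x-\hat\gamma^Tx$, where $\hat\Gamma$ may be indefinite.
\end{itemize}

\subsection{Restricted strong convexity and smoothness}
Let $f$ be differentiable and write $D_f(x',x)=f(x')-f(x)-\ip{\nabla f(x)}{x'-x}$.

\begin{assumption}\label{as:rsc}
There are $0<\mu\le L$ such that, for all $m$-sparse $x$ and $x'$,
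\[
\frac\mu2\|x'-x\|^2\le D_f(x',x)\le\frac L2\|x'-x\|^2 .
\]
\end{assumption}
The order $m$ is fixed in Section \ref{sec:param}. The assumption implies that \eqref{eq:problem} has a solution $x^*$.

\subsection{Assumption on finite sums}
The next condition is used only for the stochastic version of the method.

\begin{assumption}\label{as:sum}
We have $f=\frac1n\sum_{i=1}^nf_i$, and there are $L_i>0$ such that $0\le D_{f_i}(x',x)\le\frac{L_i}2\|x'-x\|^2$ for all $2m$-sparse $x$ and $x'$.
\end{assumption}
Put $\bar L=\frac1n\sum_iL_i$ and $\bar\kappa=\bar L/\mu$. Since $\bar L$ is a valid choice of $L$, we assume $L\le\bar L$. Set $\chi=24\log(2ed)$. If the inequalities of Assumption \ref{as:sum} hold at all points, set $\chi=1$ instead.

\subsection{The penalty and the thresholding operator}
For $\theta,\sigma\ge0$, let $P_\theta(\sigma)=\int_0^\sigma(\theta-u)_+\,du$ be the minimax concave penalty \cite{mcp}. We work with the explicit definitions
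\begin{equation}\label{eq:R}
R(x)=\max_{\theta\ge0}\Big\{\sum_jP_\theta(\sigma_j(x))-\frac{s\theta^2}2\Big\},\qquad\Omega(x)=R(x)+\frac12\|x\|^2 .
\end{equation}
Fix an integer $t>s$ and $\beta\in[0,1)$. The firm shrinkage function is
\[
\firm_\theta(\sigma)=\min\Big\{\sigma,\ \frac{(\sigma-\beta\theta)_+}{1-\beta}\Big\}.
\]
For $v=\sum_j\sigma_je_j$, define
\[
\Pi_{t,\beta}(v)=\sum_{j\le t}\firm_\theta(\sigma_j)\,e_j .
\]
Here $\theta=0$ if $v$ is $s$-sparse. Otherwise $\theta>0$ is a solution of
\begin{equation}\label{eq:theta}
\sum_{j\le t}\min\{\firm_\theta(\sigma_j)/\theta,\ 1\}=s .
\end{equation}
The left side is continuous and non-increasing in $\theta$. It exceeds $s$ near zero and tends to zero at infinity, so a solution exists. It is also piecewise linear in $1/\theta$, so $\theta$ can be found in $O(t\log t)$ operations once the top $t$ terms of $v$ are known. The operator $\Pi_{t,0}$ is hard thresholding.

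\subsection{Applying the algorithm}\label{sec:param}
Choose a slack $\delta\in(0,1/2]$. The step parameters are
\[
\nu=\frac{\delta\mu}2,\qquad\lambda=\mu-\nu,\qquad N=\big\lceil4\sqrt{\kappa/\delta}\,\big\rceil+1,
\]
\[
B=\frac{\nu(N-1)}2,\qquad\beta=\frac{\lambda+\nu/4}{B+\mu},\qquad\alpha=\frac{2-p}N .
\]
The sparsity levels are
\[
k=\Big\lceil\frac{\kappa s}{1-\delta}\Big\rceil,\qquad\ell=\Big\lceil\frac{2\kappa s}\delta\Big\rceil,\qquad t=\Big\lceil\Big(2N+\frac8\delta\Big)s\Big\rceil,\qquad m=\ell+(2N+1)t .
\]
They satisfy $s<k\le\ell$. Since $2N+1\le13\sqrt{\kappa/\delta}$ and $t\le21\sqrt\kappa\,s/\delta$, we have $m\le276\,\kappa s\,\delta^{-3/2}$.

\subsubsection{Exact gradients}
Take $p=1$ and $g=\nabla f(y)$. The algorithm is then deterministic.

\subsubsection{Finite sums}
Let $K=\chi\bar L/(\delta L)$. If $K\ge n$, use exact gradients and $p=1$. Otherwise take
\[
p=\max\{2/N,\sqrt{K/n}\},\qquad b=\lceil4K/p\rceil .
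\]
At each step, draw $i_1,\dots,i_b$ independently, choosing $i$ with probability $L_i/(n\bar L)$, and set
\begin{equation}\label{eq:estimator}
g=\nabla f(w)+\frac1b\sum_{j=1}^b\frac{\bar L}{L_{i_j}}\big(\nabla f_{i_j}(y)-\nabla f_{i_j}(w)\big).
\end{equation}
The gradient $\nabla f(w)$ is recomputed only when $w$ changes.

\section{Theoretical Result}

We state the two upper bounds, apply them to statistical models, and then give the lower bound. All proofs are in the appendix.

\subsection{Exact gradients}

\begin{theorem}\label{thm:det}
Let $\delta\in(0,1/2]$ and let Assumption \ref{as:rsc} hold. Algorithm \ref{alg} with exact gradients returns a point $\hat x$ with
\[
\|\hat x\|_0\le\Big\lceil\frac{\kappa s}{1-\delta}\Big\rceil,\qquad f(\hat x)-f^*\le3^{-J}\big(f(0)-f^*\big).
\]
It uses at most $13J\sqrt{\kappa/\delta}$ gradients and $J$ function values, all at $m$-sparse points.
\end{theorem}

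We add three comments.
\begin{enumerate}
\item With $\delta=1/2$, the goal \eqref{eq:goal} is met with $k=\lceil2\kappa s\rceil$ after $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. Any integer $k>\kappa s$ is covered by taking $\delta=\min\{1/2,\,1-\kappa s/k\}$.
\item The rate cannot be improved in general, whatever $k$ is. Apply a smooth, strongly convex function on $\R^s$ to $s$ entries of $x$, and add $\frac\mu2$ times the squares of the other entries. The unconstrained minimizer is then $s$-sparse. For large $s$, the classical bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ of \cite{ny} therefore applies.
\item The output can be sparser than the limit $(2\kappa-1)s$ of \cite{lb}, because the intermediate points are denser than the output. For fixed $\delta$, Assumption \ref{as:rsc} is needed at order $O(\kappa s)$, as in \cite{lb,as22}, but our constant is larger.
\end{enumerate}

The sparsity bounds of \cite{ssz,as20} involve smoothness along only one or two coordinates, which can be much smaller than $L$. A randomized recording step gives our output the same refinement, with no further queries.

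\begin{proposition}\label{prop}
In the setting of Theorem \ref{thm:det}, let $L'\in[\mu,L]$. Suppose that $D_f(x',x)\le\frac{L'}2\|x'-x\|^2$ whenever $x,x'$ are $m$-sparse and $\|x'-x\|_0\le2$. If $\hat x_r$ is obtained from $\bar x$ by the random rounding of Section \ref{sec:proofprop}, then
\[
\|\hat x\|_0\le\Big\lceil\frac{sL'}{(1-\delta)\mu}\Big\rceil,\qquad\E f(\hat x)-f^*\le3^{-J}\big(f(0)-f^*\big).
\]
\end{proposition}

\subsection{Finite sums}

\begin{theorem}\label{thm:sum}
Let $\delta\in(0,1/2]$ and let Assumptions \ref{as:rsc} and \ref{as:sum} hold. The finite-sum version of Algorithm \ref{alg} returns a point $\hat x$ with
\[
\|\hat x\|_0\le\Big\lceil\frac{\kappa s}{1-\delta}\Big\rceil,\qquad\E f(\hat x)-f^*\le3^{-J}\big(f(0)-f^*\big).
\]
The expected number of component gradients and values is $O\big(J(n+\delta^{-1}\sqrt{\chi n\bar\kappa}\,)\big)$. The number of thresholding operations is $O(J\sqrt{\kappa/\delta})$.
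\end{theorem}

The embedding in the second comment also transfers the finite-sum lower bound of \cite{ws}. That bound is $\Omega(n+\sqrt{n\bar\kappa}\log(1/\varepsilon))$ when $\bar\kappa/n$, $1/\varepsilon$ and the dimension are large enough. In this regime and for fixed $\delta$, Theorem \ref{thm:sum} is optimal up to the factor $\sqrt\chi$. This factor is one for globally smooth convex components.

\subsubsection{Sparse linear regression}
Let $Y=Xx^\natural+Z$, where $X\in\R^{n\times d}$ is fixed, $x^\natural$ is $s$-sparse and $Z\sim\mathcal N(0,\varsigma^2I)$. Take one component $f_i$ per sample.

\begin{corollary}\label{cor:reg}
Let $\delta=1/2$. Suppose that $|X_{ij}|\le1$, and that $\mu\|u\|^2\le\frac1n\|Xu\|^2\le L\|u\|^2$ for all $2m$-sparse $u$. Then
\[
\E\,\frac1n\|X(\hat x-x^\natural)\|^2\le\frac{64\,\kappa\,\varsigma^2s\log(2d)}n+4\cdot3^{-J}\,\E f(0),
\]
and the expected number of passes over the data is $O\big(J+J\sqrt{\kappa s\log(2d)/(\mu n)}\,\big)$.
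\end{corollary}

The first term has the same order as the prediction bound of \cite{lb}. Once $n\ge\kappa s\log(2d)/\mu$, each round costs a constant number of passes. Here $\bar L$ grows linearly with the order $m$, so it matters that $m$ and $k$ do not depend on $\bar L$.

\subsubsection{Matrix regression and non-convex losses}

\begin{corollary}\label{cor:est}
Under the hypotheses of Theorem \ref{thm:det}, every $s$-sparse $x^\natural$ satisfies
\[
\|\hat x-x^\natural\|^2\le\frac{4(k+s)}{\mu^2}\,\sigma_1\big(\nabla f(x^\natural)\big)^2+\frac{4\cdot3^{-J}}\mu\big(f(0)-f^*\big).
\]
\end{corollary}

In noiseless matrix regression $\nabla f(x^\natural)=0$, so the true matrix is recovered at the accelerated rate. With corrupted covariates, the first term involves $\|\hat\Gamma x^\natural-\hat\gamma\|_\infty$. The bound holds even when $f$ is unbounded below, and no side constraint on $\|x\|_1$ is needed.

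\subsection{Sparsity below $\kappa s$}

A \emph{query} returns the value and the gradient of $f$ at an arbitrary point, which need not be sparse.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, $\delta\in(0,1)$ and $s\le k\le(1-\delta)\kappa s$. Put $\eta=\delta/(6\kappa)$.
\begin{itemize}
\item For vectors, assume $d\ge(44s/\eta^4)^2$ and set $\pi=d^{-\eta^2s/8}$.
\item For $d\times d$ matrices, assume $d\ge4s/\eta^2$ and set $\pi=\exp(-\eta^2sd/400)$.
\end{itemize}
There is a distribution over functions, each strongly convex and smooth on the whole space with $L/\mu=\kappa$, that has the following property. If a randomized algorithm makes at most $T$ queries and returns a $k$-sparse $\hat x$, then
\[
\mathbb P\Big(f(\hat x)-f^*<\frac\delta2\big(f(0)-f^*\big)\Big)\le(T+1)\pi .
\]
\end{theorem}

Fix $\kappa$ and $\delta$. Just above $\kappa s$, the number of queries in Theorem \ref{thm:det} depends on neither $s$ nor $d$. Just below $\kappa s$, constant accuracy requires $d^{\Omega(s)}$ queries for vectors and $e^{\Omega(sd)}$ queries for matrices.

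\section{Conclusion and future work}

Under restricted strong convexity and smoothness, sparse and low-rank problems can be solved at the same rate as unconstrained ones, provided the output sparsity exceeds $\kappa s$ by a fixed factor. Below $\kappa s$, no first-order method is efficient.

Several points remain open. We do not know whether the dependence on $\delta$, or the factor $\sqrt{\log d}$ for finite sums, is necessary. The stochastic guarantees hold in expectation. Theorem \ref{thm:lower} concerns oracle access, so it says nothing about an explicitly given least squares problem. Finally, the method takes $\mu$ and $L$ as inputs, its constants are not optimized, and we have not tested it numerically.

\appendix
\section{Proofs}

We use two standard facts about singular values. They cover vectors too, viewed as diagonal matrices.
\begin{itemize}
\item Mirsky's inequality \cite{mirsky}: $\|u-v\|^2\ge\sum_j(\sigma_j(u)-\sigma_j(v))^2$.
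\item If $\phi$ is convex and non-decreasing on $[0,\infty)$ with $\phi(0)=0$, then $x\mapsto\sum_j\phi(\sigma_j(x))$ is convex \cite{lewis}.
\end{itemize}

\begin{lemma}\label{lem:R}
Write $\sigma_j=\sigma_j(x)$.
\begin{enumerate}
\item[(a)] The function $\Omega$ is convex, $R\ge0$, and $R$ vanishes on $s$-sparse points.
\item[(b)] If $\theta>0$ satisfies $\sum_j\min\{\sigma_j,\theta\}=s\theta$, then $\theta$ attains the maximum in \eqref{eq:R}, and $R(x)=\frac12\sum_j\sigma_j(\theta-\sigma_j)_+$.
\item[(c)] For every $t\ge s$, we have $R(x)\ge\frac{t(t-s)}{2s}\sigma_t^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $P_\theta(\sigma)+\sigma^2/2=\int_0^\sigma\max\{\theta,u\}\,du$ is convex and non-decreasing in $\sigma$. So $\Omega$ is a maximum of convex functions. The choice $\theta=0$ gives $R\ge0$.

The derivative in $\theta$ of the expression in \eqref{eq:R} is
\[
\theta\Big(\sum_j\min\{\sigma_j/\theta,1\}-s\Big).
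\]
If $x$ is $s$-sparse, the bracket is never positive, so $R(x)=0$. In general the bracket is non-increasing in $\theta$, so each of its zeros is a maximizer. At such a zero, $s\theta^2/2=\frac\theta2\sum_j\min\{\sigma_j,\theta\}$. Substituting this in \eqref{eq:R} gives (b).

For (c), take $\theta=t\sigma_t/s\ge\sigma_t$. Since $P_\theta$ is non-negative and non-decreasing,
\[
R(x)\ge t\Big(\theta\sigma_t-\frac{\sigma_t^2}2\Big)-\frac{s\theta^2}2=\frac{t(t-s)}{2s}\sigma_t^2 .\qedhere
\]
\end{proof}

The next lemma shows that $\Pi_{t,\beta}$ behaves almost like a convex proximal map when it is compared with $s$-sparse points. The loss is only of order $s/t$.

\begin{lemma}\label{lem:threepoint}
Let $t>s$, $\beta\in[0,1)$ and $z=\Pi_{t,\beta}(v)$.
\begin{enumerate}
\item[(a)] The point $z$ minimizes $\phi_v(u)=\frac12\|u-v\|^2+\beta R(u)$ over $t$-sparse $u$.
\item[(b)] If $\gamma\ge s/(t-s)$, then every $s$-sparse $u$ satisfies
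\[
\frac12\|z-v\|^2+(\beta-\gamma)R(z)+\frac{1-\beta-\gamma}2\|u-z\|^2\le\frac12\|u-v\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=\sum_j\sigma_je_j$ and let $\theta$ be the threshold that defines $z$. By \eqref{eq:theta} and Lemma \ref{lem:R}, this $\theta$ attains the maximum in the definition of $R(z)$. Mirsky's inequality gives, for every $u$,
\begin{equation}\label{eq:separate}
\phi_v(u)\ge\sum_j\Big[\frac12\big(\sigma_j(u)-\sigma_j\big)^2+\beta P_\theta(\sigma_j(u))\Big]-\frac{\beta s\theta^2}2,
\end{equation}
with equality at $u=z$. As a function of $\sigma_j(u)\ge0$, the $j$th bracket is convex and is minimized at $\firm_\theta(\sigma_j)$. For $t$-sparse $u$, the brackets with $j>t$ do not depend on $u$. This proves (a).

For (b), define
\[
\rho=\sum_{j>t}(\sigma_j-\beta\theta)_+\,e_j,\qquad\tilde v=v-\rho .
\]
The coefficients of $\tilde v$ are non-increasing, and $\firm_\theta$ sends those with $j>t$ to zero. Hence \eqref{eq:separate}, written for $\tilde v$ with the same $\theta$, shows that $z$ minimizes $\phi_{\tilde v}$ over the whole space. Since $\Omega$ is convex, $\phi_{\tilde v}$ is $(1-\beta)$-strongly convex. It differs from $\phi_v+\ip\rho\cdot$ by a constant. Therefore
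\begin{equation}\label{eq:perturbed}
\phi_v(z)+\frac{1-\beta}2\|u-z\|^2\le\phi_v(u)+\ip\rho{u-z}.
\end{equation}

It remains to bound the last term. For vectors, let $\mathcal P$ set the coordinates of $e_1,\dots,e_t$ to zero. For matrices, let $\mathcal P$ project, on both sides, away from the first $t$ singular vectors of $v$. This is an orthogonal projection with $\mathcal P\rho=\rho$, $\mathcal Pz=0$ and $\|\mathcal Pu\|_0\le s$. Also $\sigma_1(\rho)\le(\sigma_t-\beta\theta)_+\le\sigma_t(z)$. Thus
\[
\ip\rho{u-z}=\ip\rho{\mathcal Pu}\le\sqrt s\,\sigma_t(z)\,\|\mathcal Pu\|\le\sqrt s\,\sigma_t(z)\,\|u-z\| .
\]
Lemma \ref{lem:R}(c) gives $s\,\sigma_t(z)^2\le2\gamma^2R(z)$. So the right side is at most $\gamma R(z)+\frac\gamma2\|u-z\|^2$. Insert this in \eqref{eq:perturbed} and use $R(u)=0$.
\end{proof}

The third lemma bounds the cost of the recording and pruning steps.

\begin{lemma}\label{lem:round}
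Let Assumption \ref{as:rsc} hold. Let $x$ be $m$-sparse, let $s<k'\le m$ be an integer, and let $0\le\omega<L$. Then $u=\Pi_{k',\omega/L}(x-\nabla f(x)/L)$ satisfies
\[
f(u)+\omega R(u)\le f(x)+\Big(\omega+\frac{Ls}{k'}\Big)R(x).
\]
\end{lemma}

\begin{proof}
We first construct a random $k'$-sparse point $U$ with
\begin{equation}\label{eq:U}
\E U=x,\qquad\frac12\E\|U-x\|^2\le\frac s{k'}R(x),\qquad R(U)\le R(x).
\end{equation}
If $x$ is $k'$-sparse, take $U=x$. Otherwise write $x=\sum_j\sigma_je_j$ and choose $\theta,\theta'>0$ with
\[
\sum_j\min\{\sigma_j/\theta,1\}=s,\qquad\sum_j\min\{\sigma_j/\theta',1\}=k' .
\]
Then $\theta'<\theta$, and so $k'\theta'=\sum_j\min\{\sigma_j,\theta'\}\le s\theta$.

A vector with entries in $[0,1]$ and integer sum $k'$ is a convex combination of indicators of $k'$-element sets. So there is a random $k'$-element set $I$ that contains each $j$ with probability $\min\{\sigma_j/\theta',1\}$. Put $U=\sum_{j\in I}\max\{\sigma_j,\theta'\}e_j$. Then $\E U=x$, and by Lemma \ref{lem:R}(b),
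\[
\E\|U-x\|^2=\sum_j\sigma_j(\theta'-\sigma_j)_+\le\frac s{k'}\sum_j\sigma_j(\theta-\sigma_j)_+=\frac{2s}{k'}R(x).
\]

The point $U$ keeps every coefficient $\sigma_j\ge\theta'$. It replaces the others by values in $\{0,\theta'\}$ with the same sum $S$, because $|I|=k'$. Thus Lemma \ref{lem:R}(b) applies to $U$ with the same $\theta$. The replaced coefficients contribute $\frac12S(\theta-\theta')$ to $R(U)$, and at least this much to $R(x)$. This proves \eqref{eq:U}.

By Lemma \ref{lem:threepoint}(a), $u$ minimizes
\[
u'\mapsto f(x)+\ip{\nabla f(x)}{u'-x}+\frac L2\|u'-x\|^2+\omega R(u')
\]
over $k'$-sparse points. By Assumption \ref{as:rsc}, the minimum is at least $f(u)+\omega R(u)$. It is at most the expected value at $u'=U$, and \eqref{eq:U} gives the claim.
\end{proof}

\subsection{Proof of the upper bounds}

\begin{lemma}\label{lem:var}
Let Assumption \ref{as:sum} hold, and let $w,y$ be $m$-sparse. The error $\xi=g-\nabla f(y)$ of \eqref{eq:estimator} satisfies
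\[
\E\xi=0,\qquad\E\|\xi\|_{(2t)}^2\le\frac{2\chi\bar L}b\,D_f(w,y).
\]
\end{lemma}

\begin{proof}
If $u$ is $2t$-sparse, then $w-u$ is $2m$-sparse, so
\[
0\le D_{f_i}(w-u,y)\le D_{f_i}(w,y)-\ip{\nabla f_i(w)-\nabla f_i(y)}u+\frac{L_i}2\|u\|^2 .
\]
Minimizing over $u$ gives $\|\nabla f_i(w)-\nabla f_i(y)\|_{(2t)}^2\le2L_iD_{f_i}(w,y)$. The summands $\zeta_1,\dots,\zeta_b$ in \eqref{eq:estimator} therefore satisfy
\[
\E\zeta_j=\nabla f(y)-\nabla f(w),\qquad\E\|\zeta_j\|_{(2t)}^2\le2\bar LD_f(w,y).
\]
If Assumption \ref{as:sum} holds at all points, the same bound holds for the Euclidean norm. Independence then proves the lemma with $\chi=1$.

In general, let $\zeta_j'$ consist of the top $2t$ terms of $\zeta_j$, and put $\zeta_j''=\zeta_j-\zeta_j'$. Then $\|\zeta_j'\|=\|\zeta_j\|_{(2t)}$ and $2t\,\sigma_1(\zeta_j'')^2\le\|\zeta_j\|_{(2t)}^2$. Symmetrization with independent signs $\epsilon_j$ gives
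\[
b^2\,\E\|\xi\|_{(2t)}^2\le4\,\E\Big\|\sum_j\epsilon_j\zeta_j\Big\|_{(2t)}^2\le8\,\E\Big\|\sum_j\epsilon_j\zeta_j'\Big\|^2+16t\,\E\,\sigma_1\Big(\sum_j\epsilon_j\zeta_j''\Big)^2 .
\]
For fixed matrices $A_j$ and $V=\sum_j\sigma_1(A_j)^2$, Theorem 4.1.1 of \cite{tropp} gives
\[
\mathbb P\Big(\sigma_1\big(\textstyle\sum_j\epsilon_jA_j\big)\ge\tau\Big)\le2d\,e^{-\tau^2/(2V)} .
\]
By integration, the second moment is at most $2V\log(2ed)$. Hence
\[
b^2\,\E\|\xi\|_{(2t)}^2\le\big(8+16\log(2ed)\big)\sum_j\E\|\zeta_j\|_{(2t)}^2\le2\chi b\bar LD_f(w,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:det} and \ref{thm:sum}]
Define
\[
h=f-\frac\lambda2\|\cdot\|^2,\qquad G=h+\lambda\Omega=f+\lambda R,\qquad\Delta=G-f^* .
\]
On pairs of $m$-sparse points, Assumption \ref{as:rsc} gives
\begin{equation}\label{eq:h}
\frac\nu2\|x'-x\|^2\le D_h(x',x)\le\frac L2\|x'-x\|^2,\qquad D_h\ge\Big(1-\frac\lambda\mu\Big)D_f=\frac\delta2D_f .
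\end{equation}
Our potential is
\[
\Phi=\frac{(1-p)\Delta(x)+\Delta(w)}{2-p}+\frac\nu4\|z-x^*\|^2 .
\]
Both $\Delta$ and $\Phi$ may become negative. No step below assumes otherwise.

\medskip\noindent\textbf{Step 1.} We check that all points are $m$-sparse. Put
\[
c=p-\frac1N,\qquad c'=(1-p)\Big(1-\frac1N\Big).
\]
Then $\alpha+c+c'=1$, $c'\ge0$ and $c\ge p/2$. A round starts with $x=w$ equal to an $\ell$-sparse point, and $z$ is always $t$-sparse. Within the round, $x$, $w$, $y$ and $\bar x$ are convex combinations of that point and at most $2N+1$ values of $z$. So they are $m$-sparse.

\medskip\noindent\textbf{Step 2.} We analyze the update of $z$. Fix an inner step and mark updated values by $+$. Let $\xi=g-\nabla f(y)$, $M=B+\mu$ and $\Lambda(u)=h(y)+\ip{\nabla h(y)}{u-y}$. The quadratic
\[
Q(u)=\Lambda(u)+\ip\xi u+\frac\lambda2\|u\|^2+\frac\nu2\|u-y\|^2+\frac B2\|u-z\|^2
\]
equals $\frac M2\|u-v\|^2$ plus a constant, where $v=(Bz+\mu y-g)/M$.

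Put $\gamma=\nu/(4M)$ and $B'=\nu N/2$. The parameters satisfy
\[
\frac1\gamma=2N-2+\frac8\delta\le\frac{t-s}s,\qquad M(\beta-\gamma)=\lambda,\qquad M(1-\beta-\gamma)=B' .
\]
Lemma \ref{lem:threepoint}(b), multiplied by $M$, gives
\[
Q(z^+)+\lambda R(z^+)+\frac{B'}2\|z^+-x^*\|^2\le Q(x^*).
\]
By \eqref{eq:h}, $\Lambda(x^*)+\frac\nu2\|x^*-y\|^2+\frac\lambda2\|x^*\|^2\le f^*$. Dropping $\frac\nu2\|z^+-y\|^2$ from the left side, we obtain
\begin{equation}\label{eq:mirror}
\begin{split}
&\Lambda(z^+)+\lambda\Omega(z^+)-f^*+\frac{B'}2\|z^+-x^*\|^2\\
&\qquad\le\frac B2\|z-x^*\|^2-\frac B2\|z^+-z\|^2+\ip\xi{x^*-z^+}.
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 3.} We show that an inner step contracts $\Phi$. Since $N(N-1)\ge16\kappa/\delta=8L/\nu$, we have $B\ge4L/N\ge2L\alpha$. Also
\[
x^+=\alpha z^++cw+c'x,\qquad x^+-y=\alpha(z^+-z).
\]
The bounds \eqref{eq:h} and the convexity of $\Omega$ give
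\begin{align*}
G(x^+)&\le\Lambda(x^+)+\lambda\Omega(x^+)+\frac{L\alpha^2}2\|z^+-z\|^2\\
&\le c'G(x)+c\big(G(w)-D_h(w,y)\big)+\alpha\big(\Lambda(z^+)+\lambda\Omega(z^+)\big)+\frac{\alpha B}4\|z^+-z\|^2 .
\end{align*}
Add $\alpha$ times \eqref{eq:mirror}. Because $z-z^+$ is $2t$-sparse,
\[
\ip\xi{z-z^+}-\frac B4\|z^+-z\|^2\le\frac1B\|\xi\|_{(2t)}^2 .
\]
Using $\alpha/B\le1/(2L)$, we get
\begin{equation}\label{eq:onestep}
\Delta(x^+)+\frac{\alpha B'}2\|z^+-x^*\|^2\le c'\Delta(x)+c\Delta(w)+\frac{\alpha B}2\|z-x^*\|^2+\mathcal E,
\end{equation}
where
\[
\mathcal E=\alpha\ip\xi{x^*-z}+\frac1{2L}\|\xi\|_{(2t)}^2-cD_h(w,y).
\]
With exact gradients, $\mathcal E\le0$. With the estimate \eqref{eq:estimator}, condition on the state before the step. Lemma \ref{lem:var}, \eqref{eq:h} and $b\ge4K/p$ give
\[
\E\mathcal E\le\Big(\frac{\chi\bar L}{bL}-\frac{p\delta}4\Big)D_f(w,y)\le0 .
\]

Averaging over the coin that updates $w$ turns $(1-p)\Delta(x^+)+\Delta(w^+)$ into $\Delta(x^+)+(1-p)\Delta(w)$. So we add $(1-p)\Delta(w)$ to both sides of \eqref{eq:onestep} and divide by $2-p$. The identities
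\[
c+1-p=1-\frac1N,\qquad B=\Big(1-\frac1N\Big)B',\qquad\frac{\alpha B'}{2(2-p)}=\frac\nu4,
\]
together with the definition of $c'$, then give
\begin{equation}\label{eq:contract}
\E\Phi^+\le\Big(1-\frac1N\Big)\Phi .
\end{equation}

\medskip\noindent\textbf{Step 4.} We account for the end of round $r$. Let $\Phi_r^-$ and $\Phi_r$ be the potential before and after pruning. Let $u$ be the pruned point, and put $E_r=f(\hat x_r)-f^*$. Since $\Omega$ is convex and $D_h(x,\bar x),D_h(w,\bar x)\ge0$,
\[
\Delta(\bar x)+\frac\nu4\|z-x^*\|^2\le\Phi_r^- .
\]
We have $Ls/k\le(1-\delta)\mu=\lambda-\nu$ and $Ls/\ell\le\nu$. Lemma \ref{lem:round}, applied with $(k',\omega)=(k,0)$ and with $(k',\omega)=(\ell,\lambda)$, yields
\begin{equation}\label{eq:roundend}
E_r\le\Delta(\bar x)-\nu R(\bar x),\qquad\Delta(u)\le\Delta(\bar x)+\nu R(\bar x).
\end{equation}
The terms in $R$ cancel when these two inequalities are added. Together with $R\ge0$, this shows
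\begin{equation}\label{eq:two}
\Phi_r+E_r\le2\Phi_r^-,\qquad E_r\le\Phi_r^- .
\end{equation}

\medskip\noindent\textbf{Step 5.} We sum over rounds. Put $q=2(1-1/N)^{2N}<1/3$, and let $\Phi_0$ be the initial potential. By \eqref{eq:contract}, $2\,\E\Phi_r^-\le q\,\E\Phi_{r-1}$. Use the first inequality of \eqref{eq:two} for $r<J$, and the second for $r=J$. After multiplication by $q^{-r}$ the potentials telescope, leaving
\[
\sum_{r<J}q^{-r}\,\E E_r+2q^{-J}\,\E E_J\le\Phi_0=f(0)-f^*+\frac\nu4\|x^*\|^2 .
\]
Every multiple of $x^*$ is $s$-sparse, so $\ip{\nabla f(x^*)}{x^*}=0$. Assumption \ref{as:rsc} then gives $\frac\mu2\|x^*\|^2\le f(0)-f^*$, and hence $0\le\Phi_0\le2(f(0)-f^*)$. Since $f(\hat x)-f^*\le E_r$ for every $r$, and the weights sum to at least $2q^{-J}$,
\[
\E f(\hat x)-f^*\le\frac{q^J}2\Phi_0\le3^{-J}\big(f(0)-f^*\big).
\]
With exact gradients there is no randomness, and the expectation can be dropped.

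It remains to count evaluations. With exact gradients, a round uses $2N+1\le13\sqrt{\kappa/\delta}$ gradients and one value. For a finite sum with $K<n$, the expected cost of a round is $O(n+N(b+pn))$. Since $K\ge1$, $b\le1+4\sqrt{Kn}$ and $pn\le2n/N+\sqrt{Kn}$, this is $O(n+N\sqrt{Kn})$. If $K\ge n$, the cost $O(Nn)$ obeys the same bound. Finally, $N\sqrt K\le6\sqrt{\chi\bar\kappa}/\delta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{sec:proofprop}

\begin{proof}
Let $k'=\lceil sL'/((1-\delta)\mu)\rceil$, so that $k'>s$. If $\bar x$ is $k'$-sparse, set $\hat x_r=\bar x$. Otherwise define $\theta'$ for $\bar x$ as in Lemma \ref{lem:round}, and apply pivotal sampling \cite{pivotal} as follows. While two coefficients lie strictly between $0$ and $\theta'$, add a random amount to one and subtract it from the other. The amount has mean zero and takes two values: in each direction, the value at which one of the two coefficients first reaches $0$ or $\theta'$.

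The coefficients below $\theta'$ sum to a multiple of $\theta'$, so the process ends with all of them in $\{0,\theta'\}$. Call the result $\hat x_r$. It is an instance of the point $U$ in Lemma \ref{lem:round}.

The process is a martingale through $m$-sparse points, and its increments are $2$-sparse. Summing the smoothness bound over the increments gives, conditionally on $\bar x$,
\[
\E f(\hat x_r)\le f(\bar x)+\frac{L'}2\E\|\hat x_r-\bar x\|^2\le f(\bar x)+\frac{L's}{k'}R(\bar x)\le G(\bar x)-\nu R(\bar x).
\]
So the first inequality of \eqref{eq:roundend} holds in expectation, which is all that Step 5 uses.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mathbf 1$ be the all-ones vector or the identity matrix. For vectors, let $\sqrt s\,a$ be the indicator of a uniformly random $s$-element set $S$. For matrices, let $\sqrt s\,a$ be a uniformly random orthogonal projection of rank $s$. In both cases $a$ is $s$-sparse, $\|a\|=1$ and $\ip{\mathbf 1}a=\sqrt s$.

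Set $L=1+\eta$ and $\mu=L/\kappa$. Since $\kappa\ge1/(1-\delta)\ge1+\eta$, we have $\mu\le1$. Define
\[
f_0(x)=\frac12\|x\|^2-\ip{\mathbf 1}x,\qquad\psi(x)=\ip ax-\eta\|x\|,\qquad f=f_0-\frac{1-\mu}2\psi_+^2 .
\]
Outside the open convex cone $\mathcal C=\{\psi>0\}$, the functions $f$ and $f_0$ have the same values and gradients.

\medskip\noindent\textbf{Step 1.} We bound the curvature. The function $\frac12\psi_+^2$ is continuously differentiable. On $\mathcal C$, with $u=x/\|x\|$, its Hessian is
\[
(a-\eta u)\otimes(a-\eta u)-\eta\,\frac{\psi(x)}{\|x\|}\,(I-u\otimes u).
\]
There $\ip au>\eta$, so $\|a-\eta u\|\le1$ and $0<\psi(x)/\|x\|\le1$. The eigenvalues therefore lie in $[-\eta,1]$. A segment meets $\mathcal C$ in an interval, and the gradient of $\psi_+^2$ vanishes on the rest of the segment. Integrating along segments shows that $f$ is $\mu$-strongly convex and $L$-smooth everywhere.

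\medskip\noindent\textbf{Step 2.} We show that a successful output lies in $\mathcal C$. For $\tau\ge0$,
\[
f(\tau a)=\frac{\tau^2}2\big(1-(1-\mu)(1-\eta)^2\big)-\tau\sqrt s\le\frac{\tau^2}2(\mu+2\eta)-\tau\sqrt s .
\]
Since $\kappa(\mu+2\eta)\le1+3\kappa\eta=1+\delta/2$, minimizing over $\tau$ gives $f^*\le-\kappa s/(2+\delta)$. If $x\notin\mathcal C$ is $k$-sparse, then $\ip{\mathbf 1}x\le\sqrt k\,\|x\|$, so
\[
f(x)\ge-\frac k2\ge-\frac{(1-\delta)\kappa s}2\ge(1-\delta)\Big(1+\frac\delta2\Big)f^*\ge\Big(1-\frac\delta2\Big)f^* .
\]
As $f(0)=0$, this says that $f(x)-f^*\ge\frac\delta2(f(0)-f^*)$.

\medskip\noindent\textbf{Step 3.} We show that a fixed point $x$ lies in $\mathcal C$ with probability at most $\pi$. We may assume $\|x\|=1$.

For vectors, let $H=\{j:|x_j|>\eta/(2\sqrt s)\}$. Then $|H|\le4s/\eta^2$ and
\[
\ip ax\le\sqrt{|S\cap H|/s}+\eta/2 .
\]
So $x\in\mathcal C$ forces $|S\cap H|\ge j_0$, where $j_0=\lceil\eta^2s/4\rceil$. This event has probability at most
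\[
\binom s{j_0}\Big(\frac{|H|}d\Big)^{j_0}\le\Big(\frac{16es}{\eta^4d}\Big)^{j_0}\le d^{-\eta^2s/8}.
\]

For matrices, write $a=OP_0O^T/\sqrt s$, where $P_0$ is a fixed projection and $O$ is uniform on $SO(d)$. The function $F(O)=\ip ax$ has mean $\sqrt s\operatorname{tr}(x)/d\le\sqrt{s/d}\le\eta/2$. It is Lipschitz in the Frobenius norm with constant $L_F=2/\sqrt s$. Theorem 5.17 of \cite{meckes} gives
\[
\mathbb P(F\ge\E F+\tau)\le\exp\big(-(d-2)\tau^2/(24L_F^2)\big).
\]
With $\tau=\eta/2$, the right side is $\exp(-(d-2)s\eta^2/384)$. This is at most $\pi$, because $d\ge144$.

\medskip\noindent\textbf{Step 4.} Fix the random seed of the algorithm and run it on $f_0$. This produces at most $T$ queries and one output, all independent of $a$. With probability at least $1-(T+1)\pi$, none of these points lies in $\mathcal C$. In that case the run on $f$ is identical to the run on $f_0$, and the output fails by Step 2. Averaging over the seed completes the proof.
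\end{proof}

\subsection{Proof of Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
Assumption \ref{as:rsc} holds by hypothesis. Assumption \ref{as:sum} holds with $L_i=4m$, by the Cauchy--Schwarz inequality. Since $\mu\le1$, we have $L\le\kappa\le\bar L$. Also $\bar L=O(\kappa s)$, so Theorem \ref{thm:sum} gives the number of passes.

Let $W$ be the largest squared norm of the projection of $Z$ on the span of $\min\{k+s,d\}$ columns of $X$. Then $W/\varsigma^2$ is a maximum of at most $d^{k+s}$ chi-squared variables, each with at most $k+s$ degrees of freedom. Hence $\E e^{W/(4\varsigma^2)}\le(2d)^{k+s}$, and Jensen's inequality gives $\E W\le4\varsigma^2(k+s)\log(2d)$. With $u=\hat x-x^\natural$,
\[
f(\hat x)-f^*\ge f(\hat x)-f(x^\natural)=\frac1{2n}\|Xu\|^2-\frac1n\ip Z{Xu}\ge\frac1{4n}\|Xu\|^2-\frac Wn .
\]
Apply Theorem \ref{thm:sum} conditionally on $Z$ and take expectations. The claim follows from $f^*\ge0$ and $k+s\le4\kappa s$.
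\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
The point $u=\hat x-x^\natural$ is $(k+s)$-sparse. By Assumption \ref{as:rsc} and Young's inequality,
\[
f(\hat x)-f^*\ge\ip{\nabla f(x^\natural)}u+\frac\mu2\|u\|^2\ge\frac\mu4\|u\|^2-\frac{k+s}\mu\,\sigma_1\big(\nabla f(x^\natural)\big)^2 .
\]
Theorem \ref{thm:det} bounds the left side.
\end{proof}

\end{document}
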